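# Sample-Optimal Grouping of Histogram Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a histogram must contain before it can be grouped with the histograms from the same source. Suppose that $n$ histograms on $b$ bins come from any number of unknown sources. Every source produces at least $s\ge2$ of them, and any two sources have Jensen-Shannon (JS) divergence at least $\epsilon$. With $x=b/(s\ln n)$, we show that
$$O\Big(\frac{\ln n}{\epsilon}\big(1+\min\{x^{3/4},\,x^{2/3}\epsilon^{-1/3}\}\big)\Big)$$
samples per histogram suffice to recover the groups exactly. For $k$ groups of equal size, this is optimal up to a universal constant, provided that $\epsilon$ is below a constant and $b$ exceeds a constant multiple of $\ln k$. A polynomial time kernel method, given $s$ and $\epsilon$, attains the bound if $n/s$ is bounded or if $x\ge(n/s)^{18}$. It never loses more than a factor $O((n/s)^5)$. For unequal groups, some polynomial loss is unavoidable under the planted clique conjecture. In contrast, pairwise clustering with the JS kernel can fail with order $\sqrt b/\epsilon$ samples when $O(\ln b/\epsilon)$ suffice.

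## 1 Introduction

Documents are commonly organized by the counts of their words, and image sites by the counts of their colors. Each of $n$ objects is then a histogram over $b$ bins, and one wants to collect the objects that share a source. Lange and Buhmann [14] approached this task by viewing the Jensen-Shannon divergence $d_{\rm JS}$ as a *two-sample* test. They used it as a kernel for pairwise clustering and studied how well the resulting cost, and that of the hard Information Bottleneck, can be approximated. Such guarantees, like the later results in [4, 5], treat the histograms as exact. They do not tell us when the groups found are the true ones, or whether another method could manage with less data.

We study these questions in the following model. An *instance* is a partition of $[n]=\{1,\dots,n\}$ into $k\ge2$ *groups* of at least $s\ge2$ objects each, together with one *source* per group. The sources are arbitrary unknown distributions on $b$ bins with pairwise divergence $d_{\rm JS}\ge\epsilon$. Logarithms are natural, so $\epsilon\le\ln2$. Each object is observed through $m$ independent samples from its source. A procedure *succeeds* if it returns the partition exactly.

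A single two-sample test at this separation takes of order
$$T(b,\epsilon)=\min\{b^{3/4}/\epsilon,\ b^{2/3}/\epsilon^{4/3}\}$$
samples [6, 8]. Testing all pairs ignores that a group contains $s$ histograms. Pooling these histograms, however, seems to require that the groups be known already. We show that the gain from pooling is available without this knowledge. Put
$$L=\ln n,\qquad \beta=\frac bs,\qquad x=\frac\beta L,\qquad \kappa=\frac ns,\qquad M=\frac L\epsilon+L\cdot T(x,\epsilon).\tag{1}$$
Then $O(M)$ samples per histogram suffice for every $k$ (Theorem 4). For equal groups, small $\epsilon$ and $b$ at least a constant multiple of $\ln k$, every procedure needs $\Omega(M)$ (Theorem 5). Apart from the logarithm, grouping thus costs as much per histogram as one two-sample test on $b/s$ bins.

The procedure of Theorem 4 is an exhaustive search. Given $s$ and $\epsilon$, a polynomial time method based on data-dependent kernels needs $O(\kappa^5M)$ samples in general, and only $O(M)$ once $x\ge\kappa^{18}$ (Theorem 6). Two examples complete the picture (sec. 4). One shows that the pairwise JS criterion can be far from optimal. The other shows, under the planted clique conjecture, that efficient methods must lose a power of $\kappa$ on some instances with unequal groups.

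The closest earlier work is by Kumar, Pote and Scarlett [12]. For a constant number of groups separated in total variation, they determine the total number of samples up to a factor $\ln n$. Their algorithm samples adaptively: it finds a representative of each group and then draws many more samples from it. A sequel [13] considers non-adaptive sampling for two groups, in which a designated object may receive more samples. A given table of counts offers neither possibility. Spectral guarantees [15, 16, 21] require a Euclidean separation that is large relative to the maximal noise variance. Learning the sources themselves [17] takes a total number of samples at least linear in $b$. For Gaussian mixtures, the corresponding statistical and computational limits are studied in [9].

Several of our tools are borrowed. Normalizing a bin by its total count goes back to [3], and testing with a classifier trained on part of the data is analyzed in [10]. The logarithm enters (1) in the same way as the confidence level enters two-sample testing in [7]. Our lower bound hides informative bins among uninformative ones, as in [3, 8]. Grothendieck's inequality was used for community detection in [11], and the projection of fresh data on a spectral subspace comes from [15, 21]. The main new ingredient is a certificate for whole partitions whose validity does not depend on how its classifiers were trained. The efficient method also needs a splitting step, which reduces arbitrary sources to a case that kernel PCA can handle.

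## 2 Two-Sample Tests with Learned Weights

Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences. The universal constant $\Lambda\ge1$ is chosen last and sufficiently large. For a vector $f$, we write $f^2$ for its entrywise square.

**Batches:** Let $m\ge CL$. Then $n$ independent Poisson variables of mean $m/2$ are all at most $m$, except with probability $ne^{-m/6}\le n^{-10}$. We keep that many randomly chosen samples of each object and divide them at random. This yields independent *batches* whose rates add up to $m/2$. In a batch of rate $r$, the counts $X_i(y)$ are independent Poisson variables with means $\mu_i(y)=rp_i(y)$, where $p_i$ is the source of object $i$.

For a set $Y$ of bins, let $\Delta_Y(\mu,\mu')=\sum_{y\in Y}(\mu(y)-\mu'(y))^2/(\mu(y)+\mu'(y))$, with $0/0=0$. We drop the subscript for the set of all bins. Distributions satisfy $d_{\rm JS}\le\frac{\ln2}2\Delta$ [18]. Hence, the mean vectors of two different groups obey
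$$\Delta(\mu,\mu')\ge2r\epsilon,\qquad \sum_{y\in Y}(\mu(y)-\mu'(y))^2\ge\frac{\Delta_Y(\mu,\mu')^2}{b}.\tag{2}$$
The second bound follows from $\Delta_Y\le\sum_Y|\mu-\mu'|$ and Cauchy-Schwarz.

Set $V=\min\{\beta,r\}$, $H=r^2\epsilon^2/\beta$ and $\eta=\max\{L,\sqrt{LV}\}$. We use $M$ through the implication
$$r\ge\Lambda M\quad\Longrightarrow\quad\min\{r\epsilon,H\}\ge\Lambda\eta.\tag{3}$$
To check it, note that $M\epsilon\ge L\max\{1,\sqrt x\}=\max\{L,\sqrt{L\beta}\}$. This gives $r\epsilon\ge\Lambda\eta$ and $H\ge\Lambda L$. Moreover, either $r\epsilon\ge\Lambda Lx^{3/4}$, and then $H\ge\Lambda\sqrt{L\beta}$, or $r\ge\Lambda Lx^{2/3}\epsilon^{-4/3}$, and then $H\ge\Lambda\sqrt{Lr}$.

**A Self-Normalized Test:** All comparisons of objects in the exhaustive search and in the splitting step use the following test.

**Definition 1.** *A vector $f\in[-1,1]^b$ separates objects $i$ and $j$ at level $t\ge1$ in a batch $X$ if*
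$$\big(f\cdot(X_i-X_j)\big)^2>20t\;f^2\cdot(X_i+X_j).$$

Suppose that $\mu_i=\mu_j$. Given $X_i+X_j$, each sample belongs to $i$ or $j$ according to an independent fair coin. Hoeffding's inequality thus bounds the probability of separation by $2e^{-10t}$.

For the converse, we use Bernstein's inequality. A linear combination of independent Poisson variables, with coefficients in $[-1,1]$ and variance at most $v$, lies within $\sqrt{2vt}+t$ of its mean, except with probability $2e^{-t}$. Apply this with $10t$ in place of $t$ and with $v=f^2\cdot(\mu_i+\mu_j)$. It shows that $f\cdot(X_i-X_j)$ is within $\sqrt{20vt}+10t$ of its mean and that $f^2\cdot(X_i+X_j)\le2v+15t$. We obtain

**Lemma 2.** *Let $f$ be independent of the batch, and let $v=f^2\cdot(\mu_i+\mu_j)$. There is a universal constant $C_1$ such that:*

*(a) if $\mu_i=\mu_j$, then $f$ separates $i,j$ at level $t$ with probability at most $2e^{-10t}$;*

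*(b) if $|f\cdot(\mu_i-\mu_j)|\ge C_1(\sqrt{vt}+t)$, then $f$ fails to separate them with probability at most $4e^{-10t}$.*

**Learning the Weights:** Fix a set $U$ of $u$ objects. Let $N_y=\sum_{i\in U}X_i(y)$ and $\lambda_y=\mathbb EN_y$, and ignore bins with $\lambda_y=0$. Call a bin *dense* if $\lambda_y\ge1$ and *sparse* otherwise. For $\sigma,\tau\in[-1,1]^U$, define
$$F_y(\sigma)=\frac{\sum_{i\in U}\sigma_iX_i(y)}{N_y},\qquad \theta_y(\sigma)=\frac{\sum_{i\in U}\sigma_i\mu_i(y)}{\lambda_y},$$
$$\langle\sigma,\tau\rangle_U=\sum_y\lambda_y(1-e^{-\lambda_y})\theta_y(\sigma)\theta_y(\tau),\qquad \Psi(\sigma,\tau)=\sum_{i\in U}\tau_i\,F(\sigma)\cdot\mu_i .$$
We write $\|\sigma\|_U^2=\langle\sigma,\sigma\rangle_U$ and often use $1-e^{-\lambda}\ge\frac12\min\{\lambda,1\}$.

Given $N_y\ge1$, the weight $F_y=F_y(\sigma)$ is the average of $N_y$ independent variables in $[-1,1]$ with mean $\theta_y=\theta_y(\sigma)$. Hence, $\mathbb EF_y=(1-e^{-\lambda_y})\theta_y$. For a dense bin and $0<z\le2$,
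$$\Pr(|F_y-\theta_y|>z)\le\Pr(N_y<\lambda_y/2)+2e^{-\lambda_yz^2/4}\le3e^{-\lambda_yz^2/32}.$$
Deviations above $2$ are impossible in any bin. The variables $\xi_y=F_y-\mathbb EF_y$ are therefore independent and sub-Gaussian, with variance proxy $C/\max\{1,\lambda_y\}$ (cf. [20], ch. 2). It follows that
$$\Psi(\sigma,\tau)-\langle\sigma,\tau\rangle_U=\sum_y\xi_y\lambda_y\theta_y(\tau)$$
is sub-Gaussian with variance proxy $C\|\tau\|_U^2$.

We also need to bound $\sum_y\lambda_yF_y^2$. For a sparse bin, put $R_y=\lambda_yF_y^2\le\lambda_y\mathbf 1[N_y\ge1]$, so that $\mathbb Ee^{R_y}\le1+2\lambda_y$. For a dense bin, put $R_y=\lambda_y\xi_y^2$, so that $\mathbb Ee^{cR_y}\le2$. Then $\sum_y\lambda_yF_y^2\le2\|\sigma\|_U^2+2\sum_yR_y$. Since $\sum_y\min\{\lambda_y,1\}\le\min\{b,ur\}$, we have $\mathbb E\exp(c\sum_yR_y)\le\exp(2\min\{b,ur\})$. Markov's inequality completes the proof of

**Lemma 3.** *For fixed $U,\sigma,\tau$ and $t\ge1$, except with probability $3e^{-t}$,*
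$$|\Psi(\sigma,\tau)-\langle\sigma,\tau\rangle_U|\le C\|\tau\|_U\sqrt t,\qquad \sum_y\lambda_yF_y(\sigma)^2\le C\big(\|\sigma\|_U^2+\min\{b,ur\}+t\big).$$

## 3 Grouping with Few Samples

**Upper Bound:** Take two batches of rate $r=m/4\ge\Lambda M$. For disjoint nonempty sets $A,B$ of objects, let $h=\min\{|A|,|B|\}$, and let $U$ consist of the first $h$ members of each. Let $\sigma$ be $+1$ on $U\cap A$ and $-1$ on $U\cap B$. Compute $f_{AB}=F(\sigma)$ from the first batch.

Call a partition *certified* if, for any two of its blocks $A,B$, the vector $f_{AB}$ separates every $i\in A$ from every $j\in B$ at level $L$ in the second batch. The procedure returns a certified partition with the largest number of blocks.

We first show that the true partition is certified. Let $A,B$ be groups with mean vectors $\mu,\mu'$. Then $h\ge s$ and $\lambda_y=h(\mu(y)+\mu'(y))$. Put
$$\Gamma=\frac{\|\sigma\|_U^2}h=\sum_y(1-e^{-\lambda_y})\frac{(\mu(y)-\mu'(y))^2}{\mu(y)+\mu'(y)}\ \ge\ \frac12\Delta_{\rm dense}(\mu,\mu')+\frac s2\sum_{y\ \rm sparse}(\mu(y)-\mu'(y))^2 .\tag{4}$$
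By (2), one of $\Delta_{\rm dense}$ and $\Delta_{\rm sparse}$ is at least $r\epsilon$. Hence, (2) and (3) give $\Gamma\ge\frac12\min\{r\epsilon,H\}\ge\Lambda\eta/2$. Lemma 3, with $\tau=\sigma$ and $t=10L$, yields
$$f_{AB}\cdot(\mu-\mu')\ge\Gamma-C\sqrt{\Gamma L},\qquad f_{AB}^2\cdot(\mu+\mu')\le C(\Gamma+V+L).$$
For large $\Lambda$, Lemma 2(b) thus applies at level $L$. By a union bound over pairs of groups and pairs of objects, the true partition is certified except with probability $7n^{-8}$.

Now condition on the first batch, and let $\mathcal P$ be any other partition with at least $k$ blocks. It must divide some group. Choose a maximal family of disjoint pairs of objects such that each pair lies in one group but in two blocks of $\mathcal P$. Let $\ell\ge1$ be the size of the family.

By maximality, the unpaired members of a group all lie in one block. The blocks are therefore unions of at most $k+2\ell$ pieces: the paired objects and the remainders of the groups. As there are at least $k$ blocks, $\mathcal P$ arises from these pieces by at most $2\ell$ mergers. A merger is specified by two objects. Hence, there are at most $n^{2\ell}\cdot n^{4\ell}$ choices for the family together with $\mathcal P$.

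If $\mathcal P$ is certified, all $\ell$ pairs are separated. The pairs are disjoint, so these events are independent. By Lemma 2(a), the probability that any such $\mathcal P$ is certified is at most
$$\sum_{\ell\ge1}n^{6\ell}(2n^{-10})^\ell\le3n^{-4}.$$
Adding the error probabilities proves

**Theorem 4.** *If $m\ge CM$, the above procedure succeeds on every instance with probability at least $1-n^{-2}$. It needs no knowledge of $k$, $s$ or $\epsilon$.*

The same proof allows a direct comparison with [12]. If the sources are instead at total variation distance at least $\delta$, then (4) and Cauchy-Schwarz give $\Gamma\ge\frac14\min\{r\delta^2,r^2\delta^2/\beta\}$. Thus,
$$m=O\big((L+\sqrt{L\beta})/\delta^2+(\beta^2L/\delta^4)^{1/3}\big)$$
suffices for every $k$. For two equal groups, the total $nm$ is of no larger order than the adaptive upper bound in [12].

**Lower Bound:** Let $n=ks$, $\epsilon\le1/1260$ and $b\ge C\ln k$. Suppose that a procedure succeeds with probability at least $0.9$ on all instances with equal groups. We number the bins $0,\dots,b-1$. Every bin contributes a nonnegative amount to $d_{\rm JS}$, so
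$$d_{\rm JS}(p\|q)\ge\tfrac{\ln2}2\,p(\{y:q(y)=0\})\ge\tfrac13\,p(\{y:q(y)=0\}).\tag{5}$$

We begin with the term $L/\epsilon$. Choose sets $Y_1,\dots,Y_k$ of nonzero bins with $|Y_\nu\setminus Y_{\nu'}|\ge(b-1)/8$ for all $\nu\ne\nu'$. Random sets have this property with positive probability. Source $\nu$ spreads mass $24\epsilon$ uniformly over $Y_\nu$ and puts the rest on bin $0$. By (5), the sources are $\epsilon$-separated. Assign the objects to $k$ equal groups uniformly at random.

Call an object *blank* if all its samples fall into bin $0$. If $m\le L/(480\epsilon)$, each object is blank with probability at least $e^{-48\epsilon m}\ge n^{-0.1}$. The groups with odd index contain at least $n/3$ objects, and so do those with even index. Also, $(1-n^{-0.1})^{n/3}\le1/8$ for $n\ge4$. With probability at least $3/4$, there are thus blank objects in two different groups.

Outputs that keep all blank objects together therefore contribute at most $1/4$ to the success probability. Any other output has posterior probability at most $1/2$, because exchanging two blank objects between its blocks gives a different, equally likely partition. The success probability is at most $3/4$, a contradiction. We conclude that
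$$m>L/(480\epsilon)\ge L.\tag{6}$$

For $x<1$, this already gives $m\ge cM$. Now let $x\ge1$, and suppose that $m\le c_0L\,T(x,\epsilon)$ for a small constant $c_0$. Put
$$\alpha=\min\{1/2,\ m/\beta\},\qquad \zeta=1260\,m\epsilon/\beta\le1260\,c_0\le1.$$
Arrange the groups in couples. If $k$ is odd, the last group gets a fictitious partner. Independently for each couple and each nonzero bin, draw the two Poisson means as
$$(1/s,1/s)\ \text{ with probability }\alpha,\qquad(\zeta/s,0)\ \text{ or }\ (0,\zeta/s)\ \text{ with probability }\tfrac{1-\alpha}2\text{ each}.$$
Bin $0$ has mean $10m$ in all groups. Every object receives independent Poisson counts with the means of its group. The sources are the normalized mean vectors.

By Chernoff bounds, (6) and $b\ge C\ln k$, the following hold together with probability at least $0.95$:

- Every object has at least $m$ samples.
- Every couple has at most $10ms$ bins of the first type. Every mean vector then has total mass at most $10m+10m+\zeta\beta\le21m$.
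- For every ordered pair of groups, at least $b/20$ bins have mean $\zeta/s$ in the first and mean $0$ in the second. (Each nonzero bin has this property with probability at least $1/16$.)

In this case, (5) gives pairwise divergences of at least $\frac13\cdot\frac{\zeta\beta}{20\cdot21m}=\epsilon$. Run the procedure on $m$ randomly chosen samples of each object. Whatever the partition into equal groups, it is recovered from the Poisson data with probability at least $0.85$.

Fix a base partition $\mathcal P_0$. In each genuine couple $(A,B)$, fix one $j\in B$, and consider exchanging it with any one $i\in A$. These single exchanges yield $J=\lfloor k/2\rfloor s\ge n/3$ further distinct partitions. Let $\mathbb P_0,\dots,\mathbb P_J$ be the laws of the data, averaged over the random means. They are products over couples and bins, and an exchange affects only one couple.

Consider that couple and one nonzero bin. Under $\mathbb P_0$, a count vector $z\in\mathbb N^{A\cup B}$ with total $|z|$ has probability $w(z)g(z)$, where
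$$w(z)=\prod_l\frac{s^{-z_l}}{z_l!},\qquad g(z)=\alpha e^{-2}+\frac{1-\alpha}2e^{-\zeta}\zeta^{|z|}\big(\mathbf 1[z_A=0]+\mathbf 1[z_B=0]\big).$$
The exchange leaves $w$ unchanged. It changes $g(z)$ only if $|z|\ge2$ and $z_i+z_j\ge1$, and then by at most $\zeta^2/2$. Since $e^{-2}w$ is a product of Poisson laws with mean $1/s$, these vectors have total $w$-mass at most $2e^2/s$. The $\chi^2$ divergence for this bin is thus at most
$$\frac{e^2}\alpha\cdot\frac{\zeta^4}4\cdot\frac{2e^2}s\le\frac{28\zeta^4}{\alpha s}.$$
Our assumption on $m$ implies
$$\frac{\beta\zeta^4}\alpha=1260^4\max\Big\{\frac{2m^4\epsilon^4}{\beta^3},\frac{m^3\epsilon^4}{\beta^2}\Big\}\le1260^4\max\{2c_0^4,c_0^3\}\,L.$$
For small $c_0$, we get $1+\chi^2(\mathbb P_l\|\mathbb P_0)\le\exp(28\beta\zeta^4/\alpha)\le n^{0.1}$ for all $l$.

Let $E_l$ be the event that the $l$-th partition is returned. These events are disjoint, and two applications of Cauchy-Schwarz give
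$$0.85\le\frac1{J+1}\sum_{l=0}^J\mathbb P_l(E_l)\le\frac1{J+1}\sum_{l=0}^J\sqrt{n^{0.1}\,\mathbb P_0(E_l)}\le\sqrt{\frac{n^{0.1}}{1+n/3}}<0.71 .$$
This contradiction, together with (6), proves

**Theorem 5.** *Let $n=ks$ with $k,s\ge2$, let $\epsilon\le1/1260$, and let $b\ge C\ln k$. Every procedure that succeeds with probability at least $0.9$ on all instances with $k$ groups of size $s$ needs $m\ge cM$. In this range, the optimal number of samples per histogram is therefore $\Theta(M)$, with universal constants.*

**Splitting in Polynomial Time:** We now assume that $s$ and $\epsilon$ are given. We use seven batches of rate $r=m/14$, where
$$r\ge\Lambda M,\qquad r\epsilon\ge\Lambda\big(\kappa^5L+\kappa^3\sqrt{L\beta}\big).\tag{7}$$
The obstacle for a single global kernel is that one source can dominate the very bins on which two others differ. The first phase removes this obstacle. Let $U$ be a union of groups, write $\mu_A$ for the mean vector of group $A$, and let $\bar\mu(y)=\lambda_y/u$. Call $U$ *flat* if
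$$\sum_y\frac{(\mu_A(y)-\bar\mu(y))^2}{\max\{1,\lambda_y\}}\le\frac{r\epsilon}{8n}\qquad\text{for every group }A\subseteq U.\tag{8}$$

The splitting step on $U$ uses three batches $X,X',X''$. Form the matrix $\mathbf K$ with entries $K_{ij}=\sum_yX_i(y)X'_j(y)/N_y$. Let $\mathbf Q$ be the centering matrix, and let $\mathcal S=\{\frac12\mathbf Q\sigma:\sigma\in\{\pm1\}^U\}\subseteq[-1,1]^U$.

Alon and Naor [1] give a deterministic polynomial time algorithm that maximizes any bilinear form over pairs of sign vectors up to a universal constant factor. Applied to $\mathbf{QKQ}$, it yields $\hat\sigma,\hat\tau\in\mathcal S$ with
$$\hat\sigma^\top\mathbf K\hat\tau\ge c\max_{\sigma,\tau\in\mathcal S}\sigma^\top\mathbf K\tau .$$
Compute $f=F(\hat\sigma)$ from $X$. Join two objects of $U$ unless $f$ separates them at level $t=\kappa L$ in $X''$, and return the connected components. Starting from $[n]$, we repeat this step on each component, with the same three batches, until no block divides further.

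We analyze the step for all unions $U$ of groups at once. There are at most $2^k$ of them, $k\le\kappa$, and each vector $f$ is independent of $X''$. Except with probability $2^kn^2\cdot4e^{-10\kappa L}\le4n^{-16}$, none of the errors in Lemma 2 occurs for any $U$ and any pair. In particular, no group is ever divided.

Define $W$ by $nW=\max_{\sigma\in\mathcal S}\|\sigma\|_U^2$. Given $X$, the form $\sigma^\top\mathbf K\tau$ is linear in $X'$ with coefficients in $[-1,1]$. Its mean is $\Psi(\sigma,\tau)$, and its variance is at most $\sum_y\lambda_yF_y(\sigma)^2$. Apply Lemma 3 and Bernstein's inequality, both with parameter $13n$, to the at most $8^n$ triples $(U,\sigma,\tau)$. Except with probability $5e^{-10n}$, all triples satisfy
$$\sum_y\lambda_yF_y(\sigma)^2\le C(nW+b+n),\tag{9}$$
$$|\sigma^\top\mathbf K\tau-\Psi(\sigma,\tau)|+|\Psi(\sigma,\tau)-\langle\sigma,\tau\rangle_U|\le Cn\sqrt{W+\beta+1}.\tag{10}$$

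Suppose that a group $A$ violates (8). The vector $\sigma=\mathbf Q\mathbf 1_A\in\mathcal S$ has $\theta_y(\sigma)=|A|(\mu_A(y)-\bar\mu(y))/\lambda_y$. Hence, $\|\sigma\|_U^2\ge s^2r\epsilon/(16n)$, and
$$W\ge\frac{r\epsilon}{16\kappa^2}\ge\frac\Lambda{16}\big(\kappa^3L+\kappa\sqrt{L\beta}\big).\tag{11}$$
For large $\Lambda$, the error in (10) is an arbitrarily small fraction of $nW$, so $\Psi(\hat\sigma,\hat\tau)\ge cnW$. The entries of $\hat\tau$ lie in $[-1,1]$ and sum to zero. The scores $f\cdot\mu_B$ of the groups $B\subseteq U$ therefore span a range of length at least $cW$.

Let $v_B=f^2\cdot\mu_B$, and surround each score by an interval of radius $C_1(\sqrt{v_Bt}+t)$. Since $s\sum_B\mu_B(y)\le\lambda_y$, (9) gives $\sum_Bv_B\le C(\kappa W+\beta+\kappa)$. By Cauchy-Schwarz, the intervals have total length at most
$$C\Big(\sqrt{\kappa t\textstyle\sum_Bv_B}+\kappa t\Big)\le C\big(\sqrt{\kappa^3LW}+\kappa\sqrt{L\beta}+\kappa^2L\big).$$
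By (11), this is less than the range of the scores, so the union of the intervals is disconnected. Lemma 2(b) applies to any two objects whose intervals are disjoint. Thus, $U$ is divided. We conclude that all final blocks are flat unions of groups.

**De-Noising by Kernel PCA:** Let $U$ be a final block. Its groups differ substantially on the sparse bins. Indeed, (8) gives $\Delta_{\rm dense}(\mu_A,\bar\mu)\le r\epsilon/8$. The inequalities $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/(a+a')\le2(\sqrt a-\sqrt{a'})^2$ then yield
$$\Delta_{\rm dense}(\mu_A,\mu_B)\le4\Delta_{\rm dense}(\mu_A,\bar\mu)+4\Delta_{\rm dense}(\mu_B,\bar\mu)\le r\epsilon .$$
By (2), different groups have $\Delta_{\rm sparse}(\mu_A,\mu_B)\ge r\epsilon$.

Put $a_i(y)=e^{-\lambda_y}\mu_i(y)$. For $i,j$ in different groups, and for every $l\in U$,
$$\|a_i-a_j\|^2\ge\frac{e^{-2}H}s,\qquad \|a_l\|^2\le\frac{2V}u+\frac{r\epsilon}{4n}.\tag{12}$$
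The first bound follows from (2). For the second, the average $\bar a$ of the $a_l$ has $\|\bar a\|^2=u^{-2}\sum_y\lambda_y^2e^{-2\lambda_y}\le V/u$, and (8) bounds $\|a_l-\bar a\|^2$ by $r\epsilon/(8n)$.

For each of the four remaining batches, form the $u\times b$ matrix $\mathbf Z$ with $Z_{iy}=1$ if $X_i(y)=N_y=1$, and $Z_{iy}=0$ otherwise. Then $\mathbb EZ_{iy}=a_i(y)$. The matrices $\mathbf P=\mathbf Z_1\mathbf Z_2^\top$ and $\mathbf P'=\mathbf Z_3\mathbf Z_4^\top$ are independent. Both have mean $\bar{\mathbf P}=(a_i\cdot a_j)$, a kernel matrix of rank at most $d=\lfloor u/s\rfloor$.

Let $\mathbf\Pi$ be the projection on the top $d$ left singular vectors of $\mathbf P$. Let $\mathbf D$ be the diagonal $0/1$ matrix that retains the coordinates with $\Pi_{ii}\le100d/s$. As $\mathbf\Pi$ has trace $d$, at most $s/100$ coordinates are dropped. We embed object $j$ as
$$z_j=\mathbf\Pi\mathbf D\mathbf P'e_j$$
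and put $i$ and $j$ together if $\|z_i-z_j\|\le0.04H/\sqrt s$.

The analysis uses the matrix Bernstein inequality ([19], thm. 1.6). Let $\mathbf T_y$ be independent matrices with at most $n$ rows and columns and with norm at most $R$. Suppose that $\sum_y\mathbb E\mathbf T_y\mathbf T_y^\top$ and $\sum_y\mathbb E\mathbf T_y^\top\mathbf T_y$ have norm at most $v$. Then $\sum_y\mathbf T_y$ is within $C(\sqrt{vL}+RL)$ of its mean in operator norm, except with probability $n^{-10}$.

Each bin contributes to $\mathbf P$ either zero or one matrix $e_ie_j^\top$. We may take $R=1$ and $v=V$, because $\mu_i(y)\le\lambda_y/s$ implies $\sum_y\mu_i(y)\lambda_ye^{-2\lambda_y}\le\min\{r,\beta\}$. Hence, $\|\mathbf P-\bar{\mathbf P}\|\le C\eta$. The singular value of $\mathbf P$ with index $d+1$ is at most $\|\mathbf P-\bar{\mathbf P}\|$, so $\|(\mathbf I-\mathbf\Pi)\bar{\mathbf P}\|\le C\eta$ as well.

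Condition on $\mathbf P$. The center $\mathbb Ez_j=\mathbf\Pi\mathbf D\bar{\mathbf P}e_j$ depends only on the group of $j$. For $i\in A$ and $j\in B\ne A$, put
$$w=\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_B}{|B|},\qquad g=\bar{\mathbf P}(e_i-e_j)=\bar{\mathbf P}w .$$
Then $\|w\|^2\le2/s$ and $w^\top g=\|a_i-a_j\|^2$. By (12), $\|g\|\ge e^{-2}H/\sqrt{2s}$, whereas $\|(\mathbf I-\mathbf\Pi)g\|\le C\eta/\sqrt s$. Since $g$ is constant on groups of size at least $s$, we also have $\|(\mathbf I-\mathbf D)g\|\le\|g\|/10$. With (3), the distance between the two centers is
$$\|\mathbf\Pi\mathbf Dg\|\ge0.9\|g\|-C\eta/\sqrt s\ge0.08H/\sqrt s .$$

Finally, $z_j$ is a sum over bins of independent vectors of norm at most $10\sqrt{\kappa/s}$. By (12), their expected squared norms add up to at most
$$\sum_i\Pi_{ii}\bar P_{ij}\le d\max_l\|a_l\|^2\le(2V+r\epsilon)/s .$$
Except with probability $n^{-10}$, therefore,
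$$\|z_j-\mathbb Ez_j\|\le C\big(\sqrt{LV}+\sqrt{Lr\epsilon}+L\sqrt\kappa\big)/\sqrt s .$$
Each of the three terms in parentheses is at most $H/\sqrt\Lambda$:

- For the first, this is (3).
- For the second, either $r\epsilon\le\beta$, and then $r\epsilon\le V$, or else $H\ge r\epsilon\ge\Lambda L$.
- For the third, (7) gives $H\ge\Lambda^2\kappa^6L$.

Every $z_j$ thus lies within $0.01H/\sqrt s$ of its center, and the threshold rule returns exactly the groups in $U$. The margins leave room for computing in finite precision. Summing the error probabilities over blocks and objects, we obtain

**Theorem 6.** *There is a randomized algorithm, running in time polynomial in $n$, $b$ and $m$, that is given $s$ and $\epsilon$ and succeeds on every instance with probability at least $1-n^{-2}$, provided that*
$$m\ge C\Big(M+\frac L\epsilon\big(\kappa^5+\kappa^3\sqrt x\big)\Big).$$
*This bound is always $O(\kappa^5M)$. If $x\ge\kappa^{18}$, it is $O(M)$ with a constant that does not depend on $k$ or $\kappa$.*

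For the last two claims, recall that $M\epsilon/L\ge\max\{1,\sqrt x\}$, and that $M\epsilon/L\ge x^{2/3}$ for $x\ge1$.

## 4 Two Hard Examples

**A Toy Example for the JS Kernel:** The criterion of [14] assigns to a partition of the normalized histograms $\hat p_i$ the cost
$$h^{\text{pw-js}}=\sum_{\text{blocks }A}\frac1{2|A|}\sum_{i,j\in A}d_{\rm JS}(\hat p_i\|\hat p_j).$$
We show that a single uninformative bin can mislead it, however many histograms there are.

Each summand of $d_{\rm JS}$ is negative definite (see [14]). Hence, $d_{\rm JS}(p\|q)=\sum_y\|\phi(p(y))-\phi(q(y))\|^2$ for a map $\phi$ into a Hilbert space with $\phi(0)=0$. By polarization,
$$\langle\phi(a),\phi(a')\rangle=\tfrac14\big((a+a')\ln(a+a')-a\ln a-a'\ln a'\big).$$
This is increasing in both arguments, and $\|\phi(a)\|^2=\frac{\ln2}2a$. Consider two blocks with sizes $n_1,n_2$ and feature space centroids $z_1,z_2$. Their cost is a constant minus the *gain* $\frac{n_1n_2}n\|z_1-z_2\|^2$.

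Let $b\ge4$ and $\epsilon\le1/4$, let $n\ge\sqrt b/\epsilon$ be even, and let $2\le m\le c_0\sqrt b/\epsilon$. Take two equal groups. Each source spreads mass $2\epsilon$ uniformly over its own set of $b_1=\lfloor(b-2)/2\rfloor\ge b/5$ private bins. Both put mass $1/m$ on a common bin $y^*$ and the rest on another common bin. Their divergence is $2\epsilon\ln2\ge\epsilon$.

The common bins do not contribute to the difference of the expected feature vectors. A private bin with count $X$ contributes $\|\mathbb E\phi(X/m)\|^2\le\frac{\ln2}{2m}(\mathbb EX)^2$, because $\sqrt X\le X$. The sum over all private bins is at most $14m\epsilon^2/b$. Each feature vector has variance at most $\frac{\ln2}2$. The expected gain of the true partition is thus at most
$$\frac{3.5\,nm\epsilon^2}b+\frac{\ln2}2\le(3.5c_0^2+c_0)\frac nm .$$

Now divide the objects according to whether $y^*$ was observed. An object misses $y^*$ with probability between $1/4$ and $1/e$, and $n\ge2/c_0$. For small $c_0$, both blocks have at least $n/5$ members with probability at least $0.95$. In the coordinate $y^*$, one centroid is zero, and the other has squared norm at least $\frac{\ln2}{2m}$. This partition has gain at least $n/(21m)$. Markov's inequality, applied to the gain of the true partition, gives

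**Proposition 7.** *Let $b\ge4$, $\epsilon\le1/4$, $n\ge\sqrt b/\epsilon$ even, and $2\le m\le c\sqrt b/\epsilon$. There is an instance with two equal groups on which, with probability at least $0.9$, the true partition does not minimize $h^{\text{pw-js}}$ among partitions into two blocks.*

For $n=b\ge\epsilon^{-2}$, Theorem 6 solves all instances with two equal groups from $O(\ln b/\epsilon)$ samples per histogram.

**Histograms from a Planted Clique:** We use the planted clique conjecture in its search form. It states that, for every fixed $\delta\in(0,1/2)$, no randomized polynomial time algorithm finds a clique of size $\omega=\lceil N^{1/2-\delta}\rceil$ planted in $G(N,1/2)$ with probability at least $1/2$ for all large even $N$. The following translation of edges into counts is a simple case of the technique in [2].

Let $N=2n$. Regard one half of the vertices as objects and the other half as $b=n$ bins. With probability $1-o(1)$, each half contains at least $s=\lceil\omega/3\rceil$ clique vertices. Set $X_i(y)=0$ if $i$ and $y$ are adjacent. Otherwise, draw $X_i(y)$ from the Poisson law with mean $\ln2$, conditioned on being positive.

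The unconditioned law has mass $1/2$ at zero. Given the clique, the counts are therefore independent Poisson variables with mean $\ln2$, except that clique objects never use clique bins. There are two sources: one is uniform on all bins, and the other is uniform on the bins outside the clique. By (5), their divergence is at least $\epsilon=\omega/(9n)$. With probability $1-o(1)$, every object has at least $m=\lfloor n/2\rfloor$ samples, and we keep $m$ of them at random.

Here $\kappa=\Theta(n^{1/2+\delta})$, $1/\epsilon=O(\kappa)$ and $x\le\kappa$, so $M=O(L\kappa^{7/4})$. For fixed $a<1/4$ and small enough $\delta$, we get $\kappa^aM=o(m)$. A successful grouping reveals the clique objects as the smaller group. With probability $1-o(1)$, their common neighbors among the bins are exactly the remaining clique vertices. This proves

**Proposition 8.** *Assume the planted clique conjecture, and fix $a<1/4$ and $C'>0$. No randomized polynomial time algorithm, even if given $s$ and $\epsilon$, succeeds with probability $0.9$ on all instances with two groups, possibly of unequal size, whenever $m\ge C'\kappa^aM$.*

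## 5 Conclusions

The JS divergence between the sources determines how much data is needed to group histograms. For any number of equal groups, in the range of Theorem 5, the answer is (1) up to a universal constant. The JS divergence between the empirical histograms, however, can be a poor statistic for this task. Kernels whose bin weights are learned from the whole collection reach the optimum in polynomial time, both for a bounded number of equal groups and for any number of them once there are sufficiently many bins.

Three questions remain open. The worst-case price of polynomial time is at most $O(\kappa^5)$ and, under the planted clique conjecture, at least $\kappa^{1/4-o(1)}$, but its exponent is unknown. Our statistical lower bound does not cover unequal groups. Finally, our model assumes that the members of a group share one source exactly, and it would be useful to allow small variations within groups.
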